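# Rise and Collapse of Generalization Difficulty for Bounded Bandlimited Hypotheses in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive bias complexity measures how rare well-generalizing hypotheses are among those that fit a training set. Boopathy et al. (2023) estimated it for bounded bandlimited functions on spheres and predicted a roughly linear decrease with the amount of data. We compute its exact asymptotics for Euclidean loss, a fixed number $d$ of classes, and polynomial degree proportional to the dimension $m\to\infty$. The formula holds whenever the output bound exceeds the norm of the labels or some training error is tolerated. It confirms the exponential dependence on $m$ with a matching lower bound, but it overturns the predicted dependence on data. The relevant sample size is $n_*=dE/(m\log m)$, where $E$ is the number of basis functions per sphere. Below $n_*$, more data *increases* the complexity if there are sufficiently many classes. Above $n_*$, with unit output bound and exact interpolation, the complexity is zero with high probability.

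## 1. Introduction

A measure of task difficulty should say how much a model designer must know in advance, and how quickly data reduces that burden. Boopathy et al. (2023) introduced such a measure, the *inductive bias complexity* $\tilde I$. Their central example has $d$ classes, each an $m$-sphere, and $n$ training points. Hypotheses have degree at most $K$ and outputs of norm at most $b$. For a 1-Lipschitz loss and desired test error $\varepsilon$, they obtain

$$\tilde I\approx(2d^2E-nd)\Big(\log b+\tfrac32\log d+\log K-\tfrac1m\log n-\log\varepsilon+\log c\Big),\tag{1}$$

where $E$ counts basis functions and $c$ is of constant order.

Estimate (1) is derived from an upper bound, after replacing the set of bounded interpolants by a Euclidean disk. This leaves open how far it can be improved and whether its trends are real. The case of positive training error was also left open.

We compute the volumes without the disk approximation, for Euclidean loss, fixed $d$, and $K\asymp m\to\infty$. Let $\varepsilon_0$ be the tolerated training error and $n_*=dE/(m\log m)$. Our contributions are:

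- **An exact formula.** If $b>1$ or $\varepsilon_0>0$, and $n/n_*$ converges, we find the limit of $\tilde I/(dE)$. For $n\le n_*$, estimate (1) can be lowered by a factor of order $\log m$ and no more.
- **More data can make a task harder.** In the same setting, given two fixed fractions of $n_*$, the larger one requires more inductive bias if $d$ is large enough. This also holds for every $d\ge2$ if $(b,\varepsilon_0)$ is close enough to $(1,0)$.
- **A collapse.** If $n/n_*\to\beta>1$ and $(b,\varepsilon_0)$ equals or is close enough to $(1,0)$, then with high probability every fitting hypothesis generalizes. This takes a factor of order $m\log m$ fewer samples than the dimension count in (1) suggests.

## 2. Related Work

### 2.1 Abundance of Well-generalizing Hypotheses

Boopathy et al. (2024) estimate inductive bias in kernel and neural network spaces by sampling hypotheses and fitting a distribution to their errors. Theisen et al. (2021) study the error distribution of interpolating classifiers. Buzaglo et al. (2024) bound the error of random interpolating networks with narrow teachers.

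The closest result we know is the large deviation principle of Chen and El Alaoui (2026) for interpolating linear classifiers on Gaussian data. Their hypotheses have a Euclidean normalization. Ours obey an output constraint at every input, and these constraints produce both the rise and the collapse.

Nakkiran et al. (2019) show that more data can hurt particular training procedures. Our non-monotonicity concerns a volume ratio, with noiseless labels and no training algorithm.

### 2.2 Geometry of Bounded Polynomials

Barvinok and Blekherman (2005) show that the sup norm of a typical polynomial is $O(\sqrt{m\log K})$ times its $L^2$ norm. Blekherman (2004) gives volume bounds for bounded and nonnegative polynomials that are tight in order at fixed degree. Neither work conditions on data. Our threshold parallels that of Donoho and Tanner (2009) for randomly projected simplices, although our feature map is deterministic.

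We borrow several ideas. Bounded interpolants built from kernel sums and random signs appear in Tang et al. (2013). The decoupling of Gram matrices follows Bourgain and Tzafriri (1987). Localizing an exponential weight to extend a second moment argument is familiar from Gaussian multiplicative chaos (Berestycki, 2017).

## 3. Computing the Information Content of Inductive Biases

| Symbol | Meaning |
|---|---|
| $m,d,n$ | Dimension, number of classes, number of training points |
| $V$, $E$ | Real polynomials of degree at most $K$ on $S^m$, and $\dim V$ |
| $p,q$ | Test and training distributions |
| $b$ | Bound on the output norm |
| $\varepsilon,\varepsilon_0$ | Test and training error thresholds |
| $\Lambda$ | $m\log m$ |
| $\beta$ | Limit of $n/n_*=n\Lambda/(dE)$ |

### 3.1 Formal Setting

The distribution $p$ is uniform on $d$ disjoint copies of $S^m$, and $q$ is the empirical distribution of $n$ independent draws from $p$. On sphere $c$, the target $f^*$ is the one-hot vector $y_c\in\mathbb R^d$.

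A hypothesis is a tuple $\theta=(f_1,\dots,f_d)$ with $f_c\in V^d$ and $|f_c(x)|\le b$ for all $x$. Its errors $e(\theta,p)$ and $e(\theta,q)$ are averages of the Euclidean distance between output and label. This loss is shift-invariant and 1-Lipschitz, as Boopathy et al. require.

**Definition.** Let $\Theta(\varepsilon)$ be the set of hypotheses with $e(\theta,q)\le\varepsilon_0$ and $e(\theta,p)\le\varepsilon$. Under the uniform prior, the inductive bias complexity is

$$\tilde I=\log\frac{\operatorname{vol}\Theta(\infty)}{\operatorname{vol}\Theta(\varepsilon)}.$$

When $\varepsilon_0=0$, volume is taken in the affine space of interpolating tuples. Logarithms are natural.

**Standing assumptions.** We fix $d\ge2$, $b\ge1$, $0\le\varepsilon_0<\varepsilon<1$ and $A\ge1$. We let $m\to\infty$ with

$$m/A\le K\le Am,\qquad n\to\infty,\qquad n/n_*\to\beta\in[0,\infty).$$

In this regime $E=e^{\Theta(m)}$. "With high probability" (w.h.p.) means with probability tending to one.

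### 3.2 An Exact Formula for Inductive Bias Complexity

Define

$$Q(\lambda,a)=\lambda b^2-\frac{\lambda a^2}{1-\lambda}-\beta(1-\varepsilon_0-a)^2,$$

$$\Phi(\alpha)=\sup\big\{\lambda^{d-1}Q(\lambda,a):\ 0<\lambda<1,\ \alpha\le a\le1-\varepsilon_0\big\}.$$

**Theorem 1.** *Under the standing assumptions, suppose that $b>1$ or $\varepsilon_0>0$. Then, in probability,*

$$\frac{\tilde I}{dE}\longrightarrow J(\beta):=\frac12\log\frac{\Phi(0)}{\Phi(1-\varepsilon)}.$$

*The limit is finite, and it is positive for $\beta\le1$.*

Appendix D gives the proof. For comparison, the right side of (1) is $(2+o(1))d^2E\log m$ for every $\beta$.

**Intuition.** On sphere $c$, the hypotheses we construct have three parts:

- a constant $ay_c$, which sets the test error;
- narrow spikes that reach the labels;
- a Gaussian polynomial, which supplies the volume.

The last two parts are tiny at a typical input. At rare inputs, the Gaussian part and the accumulated tails of the spikes reach constant size, and their values fill an ellipsoid around $ay_c$. This ellipsoid must fit in the ball of radius $b$. The function $\Phi$ measures the room left for the Gaussian part after the spikes take their share. The main step of the proof shows that every bounded hypothesis obeys the same ellipsoid constraint.

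## 4. Trends of Task Difficulty

### 4.1 Below the Threshold

**Theorem 2.** *The limit $J$ has the following properties.*

*(a) Fix $b,\varepsilon_0,\varepsilon$ as in Theorem 1, and fix $0\le\beta_1<\beta_2\le1$. Then $J(\beta_1)<J(\beta_2)$ for all sufficiently large $d$.*

*(b) Fix any $d\ge2$. As $(b,\varepsilon_0)\to(1,0)$, the function $J$ converges pointwise on $[0,1)$ to a strictly increasing function $J_0$, and*

$$\frac{d+1}2\log\frac1\varepsilon-\frac{d-1}2\log\big(1+\sqrt{1-\beta}\big)\le J_0(\beta)\le\frac{d+1}2\log\frac1\varepsilon.$$

Intuitively, hypotheses that generalize stay close to the boundary of the output ball. They have less room to absorb additional spikes, so data removes them faster than it removes the others.

### 4.2 Above the Threshold

**Theorem 3.** *Under the standing assumptions, suppose that $\beta>1$ and*

$$b^2-1+2\,\frac{b-1+\sqrt\beta\,\varepsilon_0}{\sqrt\beta-1}<\varepsilon^2.$$

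*This holds in particular for $(b,\varepsilon_0)=(1,0)$. Then w.h.p. $\Theta(\infty)=\Theta(\varepsilon)$, so $\tilde I=0$ under any distribution on the fitting hypotheses.*

Appendix E proves both theorems. Together they describe the trade-off when $m\to\infty$ and then $(b,\varepsilon_0)\to(1,0)$. The complexity climbs to $\frac{d(d+1)}2E\log\frac1\varepsilon$ as $n$ approaches $n_*$, and then drops to zero.

## 5. Discussion

In this regime, the exponential scaling proposed by Boopathy et al. is correct. The dependence on data, however, comes from the shape of the hypothesis space. At the collapse, the interpolation equations number only a fraction $1/(m\log m)$ of the parameters, so a disk approximation cannot detect it.

One boundary case remains open. We do not determine $\tilde I$ when $b=1$, $\varepsilon_0=0$ and $\beta\le1$ all hold. Boopathy et al. use these values of $b$ and $\varepsilon_0$ in their classification experiments, and we reach them only as a limit taken after $m\to\infty$. Our results are also asymptotic and give no numerical guarantee for particular benchmarks.

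## Appendix A. Kernel Estimates

Each class has $(1+o(1))n/d$ training points w.h.p., and we condition on these counts. Appendices A–C concern a single sphere with uniform probability measure $\mu$. Its training points $x_1,\dots,x_N$ are independent and uniform, with $N\to\infty$ and $N\Lambda/E\to\beta$.

Inner products of functions are in $L^2(\mu)$. Constants may depend on all fixed parameters. We write $\mathrm{poly}$ for a quantity bounded by $m^C$, and call a quantity *negligible* if it is $m^{-\omega(1)}$. Note that $\log N$ and $\log E$ are $O(m)=o(\Lambda)$.

Polynomials of degree at most $k$ on the sphere form a space of dimension $E_k=\binom{m+k}m+\binom{m+k-1}m$. For $k\ge2$,

$$1+m/k\le E_k/E_{k-1}\le1+m/(k-1).$$

Hence degrees at most $K/2$ account for an exponentially small fraction of $E$. Each of the degrees $K-1$ and $K$ accounts for a fraction bounded below.

Let $P_k$ be the Gegenbauer polynomial for $S^m$ with $P_k(1)=1$, and set

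$$\rho(x,y)=\frac1E\sum_{k=0}^K(E_k-E_{k-1})P_k(x\cdot y),\qquad E_{-1}=0.$$

By the addition formula, $E\rho$ is the kernel of the orthogonal projection $\Pi$ onto $V$. Thus

$$|\rho|\le\rho(x,x)=1,\qquad\int\rho(x,z)\,d\mu(z)=\frac1E,\qquad\int\rho(x,z)\rho(z,y)\,d\mu(z)=\frac{\rho(x,y)}E.$$

Split $\rho=\rho_e+\rho_o$ into even and odd degrees. Then $E\rho_e$ and $E\rho_o$ are also projection kernels.

Call $x$ and $y$ *near* if $\sin\angle(x,y)\le m^{-1/2}\log m$, and *far* otherwise. Almost antipodal points count as near. A tilde on a kernel means that it is set to zero on near pairs.

**Lemma 4.**

*(a) The points near a given point have measure $e^{-\Lambda/2+o(\Lambda)}$. With probability at least $1-e^{-\Lambda/3}$, no point is near two training points.*

*(b) On far pairs, $|\rho|$, $|\rho_e|$ and $|\rho_o|$ are at most a negligible quantity $\tau$.*

*(c) $1-\rho(x,y)\le Cm\,\angle(x,y)^2$.*

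*Proof.* A cap of radius $\vartheta\le\pi/2$ has log-measure $m\log\vartheta+O(m)$. This and a union bound over pairs give (a).

Laplace's formula states that $P_k(\cos\vartheta)=\mathbb E(\cos\vartheta+\mathrm i\xi\sin\vartheta)^k$, where $\xi$ is a coordinate of a uniform point of $S^{m-1}$. Since $\mathbb P(\xi^2>1/2)\le2e^{-m/4}$,

$$|P_k(\cos\vartheta)|\le e^{-k\sin^2\vartheta/4}+2e^{-m/4}.$$

This is negligible on far pairs when $k>K/2$. The other degrees have negligible total weight, which gives (b).

Part (c) follows from $|P_k'|\le P_k'(1)=k(k+m-1)/m\le Cm$. ∎

Suppose that $|\phi|\le2\tau$ and $|\int\phi|\le4/E$. Expanding the exponential to second order gives, for fixed real $w$,

$$\log\mathbb E\exp\Big(w\Lambda\sum_i\phi(x_i)\Big)\le\big(\tfrac12+o(1)\big)w^2\Lambda^2N\int\phi^2+O(1).\tag{2}$$

The Chernoff bound for summands in $[0,\tau^2]$ with total mean at most $N/E$ gives, for each $x$,

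$$\mathbb P\Big(\sum_i\tilde\rho_o(x,x_i)^2>C/\Lambda\Big)\le e^{-m^2}.\tag{3}$$

Fix a maximal $m^{-2}$-separated set $\mathcal N\subset S^m$, so that $|\mathcal N|\le e^{3\Lambda}$. By Bernstein's inequality on great circles, each $f\in V^d$ is $K\sup|f|$-Lipschitz. Therefore

$$\sup|f|\le(1-K/m^2)^{-1}\max_{\mathcal N}|f|.\tag{4}$$

A *Gaussian element* of a subspace will mean one with independent $N(0,1/E)$ coordinates in an orthonormal basis. A Gaussian element of $V$ has covariance $\rho$.

## Appendix B. An Inequality for All Bounded Polynomials

Write $\mu(f)=\int f\,d\mu$ and $q(f)=\frac1N\sum_if(x_i)$.

**Lemma 5.** *Let $G$ be a Gaussian element of $V$, independent of the sample. Fix reals $u,s$ with $u^2+s^2<1$. There is a random $\xi\ge0$ with $\mathbb E\xi\to0$ such that every $f\in V$ with $|f|\le b$ satisfies*

$$\mu(f)+u\sqrt\Lambda\,\langle f,G\rangle+s\sqrt\beta\,\big(q(f)-\mu(f)\big)\le b+\xi.$$

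*Proof.* **Step 1: reduction to a nonnegative test function.** If $\beta=0$, we may take $s=0$. Extend the sample to an infinite independent sequence. Let $N'$ be an independent Poisson variable of mean $N$, and put $\nu=\sum_{i\le N'}\delta_{x_i}-N\mu$. Set

$$\ell=s\sqrt{\Lambda E/N}=O(\Lambda),\qquad v=(u^2+s^2)\Lambda,$$

$$Z(x)=u\sqrt\Lambda\,G(x)+\ell\int\tilde\rho(x,z)\,\nu(dz).$$

Define $Z_0$ in the same way with $\rho$ in place of $\tilde\rho$. Lemma 4(a) gives $\mathbb E\|Z-Z_0\|_2^2\to0$. Also $\mathbb E\langle1,Z_0\rangle^2=v/E\to0$, and

$$\langle f,Z_0\rangle=u\sqrt\Lambda\,\langle f,G\rangle+s\sqrt{N\Lambda/E}\;\nu(f)/N.$$

The quantity $\nu(f)/N$ differs from $q(f)-\mu(f)$ by at most $b|N'-N|/N$, whose mean tends to zero.

It therefore suffices to find a function $\psi\ge0$ with

$$\mathbb E\big\|\Pi\big(\psi(Z)-1-Z\big)\big\|_2^2\to0.\tag{5}$$

Indeed, $b-f$ is a nonnegative element of $V$, so

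$$0\le\langle b-f,\psi(Z)\rangle\le\langle b-f,1+Z\rangle+2b\,\big\|\Pi(\psi(Z)-1-Z)\big\|_2.$$

Rearranging proves the lemma.

**Step 2: choice and expansion of $\psi$.** Let $\gamma$ be the law $N(0,1/(1+v))$, write $\zeta=1+\mathrm it$, and define

$$\psi(z)=\int e^{\zeta z-\zeta^2v/2}\,\gamma(dt)=\sqrt{1+v}\;e^{z-v/2-(z-v)^2/2}.$$

Then $0\le\psi\le\sqrt{1+v}\,e^{(v+1)/2}$.

For any complex $|\zeta|\le2m$, the quantity $\zeta\ell\tilde\rho$ is uniformly negligible. The exponential formula for Poisson processes gives

$$M(\zeta):=\mathbb Ee^{\zeta Z(x)}=\exp\Big(\frac{\zeta^2u^2\Lambda}2+N\int\big(e^{\zeta\ell\tilde\rho}-1-\zeta\ell\tilde\rho\big)d\mu\Big)=e^{\zeta^2v/2}(1+\text{negligible}).$$

Here we used $N\int|\tilde\rho|^3\le\tau N/E$ and Lemma 4(a).

Put $\phi_\zeta=e^{\zeta\ell\tilde\rho}-1$, and define

$$X_\zeta(x)=\frac{e^{\zeta Z(x)}}{M(\zeta)},\qquad L_\zeta(x)=\zeta u\sqrt\Lambda\,G(x)+\int\phi_\zeta(x,z)\,\nu(dz),$$

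$$R_\zeta=X_\zeta-1-L_\zeta,\qquad R=\int_{|t|\le m}R_\zeta\,M(\zeta)e^{-\zeta^2v/2}\,\gamma(dt).$$

The field $R$ is centered, and it is real by conjugate symmetry.

The part of $\psi(Z(x))$ coming from $|t|>m$ is at most $2\sqrt{1+v}\,e^{-m^2/2}e^{Z(x)}$ in modulus. Its $L^2(\mathbb P)$ norm is therefore at most $e^{-m^2/2+O(\Lambda)}$. For $|t|\le m$, the variance of $L_\zeta-\zeta Z$ is at most $\mathrm{poly}\cdot N\int\tilde\rho^4$, which is negligible. Finally, $\int\zeta\,\gamma(dt)=1$ and $\mathbb EZ(x)^2\le v$.

It follows that $\psi(Z(x))-1-Z(x)-R(x)$ is negligible in $L^2(\mathbb P)$, uniformly in $x$. In particular $\mathbb E\psi(Z(x))=1+o(1)$. Using $\psi^2\le\psi\sup\psi$, we get

$$\mathbb ER(x)^2\le\mathrm{poly}\cdot e^{v/2}.\tag{6}$$

**Step 3: covariance of the remainder.** For $|\zeta|,|\zeta'|\le2m$, set

$$\Gamma(x,y)=\zeta\zeta'u^2\Lambda\,\rho(x,y)+N\int\phi_\zeta(x,z)\phi_{\zeta'}(z,y)\,d\mu(z).$$

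The Gaussian and Poisson exponential formulas give

$$\mathbb EX_\zeta(x)X_{\zeta'}(y)=e^\Gamma,\qquad\mathbb EX_\zeta(x)L_{\zeta'}(y)=\mathbb EL_\zeta(x)L_{\zeta'}(y)=\Gamma.$$

Thus $\mathbb ER_\zeta(x)R_{\zeta'}(y)=e^\Gamma-1-\Gamma$.

Write $r_\zeta=\phi_\zeta-\zeta\ell\rho$. Then $|r_\zeta|\le\mathrm{poly}\cdot(\tilde\rho^2+1_{\rm near})$. Integrating in either variable, $\int|r_\zeta|\le\mathrm{poly}/E$, and $E\int|r_\zeta|^2$ is negligible. Also $\int|\phi_\zeta|^2\le\mathrm{poly}/E$. Now

$$\Gamma(x,y)=\zeta\zeta'v\,\rho(x,y)+N\int\big[\phi_\zeta(x,z)r_{\zeta'}(z,y)+\zeta'\ell\,r_\zeta(x,z)\rho(z,y)\big]d\mu(z).$$

By Cauchy–Schwarz the second term is uniformly negligible, so $|\Gamma|\le1$ on far pairs. By Schur's test, the kernel $r_\zeta$ has operator norm at most $\mathrm{poly}/E$. The inequality $\|ST\|_{HS}\le\|S\|\,\|T\|_{HS}$ then gives $\iint|\Gamma|^2\le\mathrm{poly}/E$.

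**Step 4: projecting the remainder.** We have

$$\mathbb E\|\Pi R\|_2^2=E\iint\rho(x,y)\,\mathbb E[R(x)R(y)]\,d\mu(x)\,d\mu(y).$$

On far pairs $|e^\Gamma-1-\Gamma|\le|\Gamma|^2$, so they contribute at most $\mathrm{poly}\cdot\tau$. By (6) and Lemma 4(a), near pairs contribute at most

$$\exp\big(-(1-u^2-s^2)\Lambda/2+o(\Lambda)\big).$$

Both bounds tend to zero, which proves (5). ∎

## Appendix C. Constructing Bounded Interpolants

Let $g=\sum_i\rho(\cdot,x_i)$.

**Lemma 6.** *W.h.p. the evaluations at $x_1,\dots,x_N$ are linearly independent on $V$, and some $g^*\in V$ satisfies*

$$g^*(x_i)=1\text{ for all }i,\qquad\|g^*-g\|_\infty=o(1),\qquad\|g^*\|_2=o(1).$$

*Proof.* Write $x_i=\omega_i\bar x_i$, with independent uniform points $\bar x_i$ and independent uniform signs $\omega_i$. Write the matrix $(\rho_o(\bar x_i,\bar x_j))$ as $wI+H$, where $H$ has zero diagonal. Here $w=\rho_o(x,x)$ is bounded below.

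Let $h_{\max}$ be the largest Euclidean norm of a row of $H$. By (3), Lemma 4(a) and the trivial bound $h_{\max}^2\le N$, we have $h_{\max}^2\le C/\Lambda$ both w.h.p. and in expectation.

We first show that $\|H\|\to0$. Independent positive semidefinite matrices $Y_j$ of size at most $N$ satisfy (Tropp, 2015, Section 5)

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+C\log(2N)\,\mathbb E\max_j\|Y_j\|.$$

The matrix $H$ is four times the average of its blocks $H_{S,S^c}$, padded with zeros, over all subsets $S$. Given $(\bar x_i)_{i\in S}$, the columns of this block are independent, with second moment matrix $(wI+H_{S,S})/E$. Applying the inequality to their outer products gives

$$(\mathbb E\|H\|)^2\le\frac C\Lambda\big(1+\mathbb E\|H\|\big)+\frac{Cm}\Lambda.$$

Hence $\mathbb E\|H\|\to0$.

Let $\Delta$ be diagonal with entries $\sum_{j\ne i}\rho_e(\bar x_i,\bar x_j)$. By (2), each truncated version of these sums exceeds a fixed $\eta>0$ in modulus with probability at most $e^{-c_\eta\Lambda}$. A union bound and Lemma 4(a) give $\|\Delta\|=o(1)$ w.h.p.

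Consequently $B=(wI+H)^{-1}(\Delta+H)$ exists and has norm $o(1)$ w.h.p. It does not depend on the signs. Invertibility of $wI+H$ also gives the linear independence. Define

$$h(x)=\sum_j(B\omega)_j\,\rho_o(x,\bar x_j).$$

Since $h$ is odd, $h(x_i)=\omega_i((\Delta+H)\omega)_i=g(x_i)-1$. So $g^*=g-h$ interpolates.

To bound $h$, condition on the $\bar x_i$ and take $x\in\mathcal N$. By (3), the far terms of $h(x)$ form a sum of random signs whose coefficient vector has norm at most $C\|B\|/\sqrt\Lambda$. Hoeffding's inequality and a union bound show that these sums are $O(\|B\|)$ on all of $\mathcal N$ w.h.p.

There is at most one near term, of size at most $\max_j|(B\omega)_j|$. We have $wB=\Delta+H(I-B)$, and the rows of $H(I-B)$ have norm at most $2h_{\max}$. Hoeffding's inequality gives, w.h.p.,

$$w\max_j|(B\omega)_j|\le\|\Delta\|+Ch_{\max}\sqrt m=o(1).$$

By (4), $\|h\|_\infty=o(1)$. Finally, $\mathbb E\|g\|_2^2\le N/E+(N/E)^2\to0$. ∎

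Let $U=V$ if $\varepsilon_0>0$, and let $U=\{f\in V:f(x_i)=0\text{ for all }i\}$ if $\varepsilon_0=0$. Given the sample, let $G$ be a Gaussian element of $U^d$. Put

$$F(x)=\Big(\Lambda^{-1/2}G(x),\ \sum_i\tilde\rho(x,x_i)\Big),\qquad\mathcal B=\{(u,\sqrt\beta s):|u|^2+s^2\le1\}\subset\mathbb R^{d+1}.$$

**Lemma 7.** *Fix $\eta>0$. W.h.p., every $x\in\mathcal N$ satisfies $\operatorname{dist}(F(x),\mathcal B)\le\eta$, and every $x\in\mathcal N$ near a training point satisfies $|F(x)|\le\eta$.*

*Proof.* It suffices to treat finitely many directions $(z,w)\in\mathbb R^d\times\mathbb R$, with $\eta$ reduced accordingly. Let $Y=(z,w)\cdot F$. The support function of $\mathcal B$ in this direction is $k=(|z|^2+\beta w^2)^{1/2}$.

Passing from $V$ to $U$ can only reduce Gaussian variances. So (2) gives, for fixed real $\kappa$,

$$\log\mathbb Ee^{\kappa\Lambda Y(x)}\le\kappa^2k^2\Lambda/2+o(\Lambda).$$

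Hence, for some $c_\eta>0$,

$$\mathbb P(Y(x)>k+\eta)\le e^{-(1/2+c_\eta)\Lambda},\qquad\mathbb P(|Y(x)|>\eta)\le e^{-c_\eta\Lambda}.\tag{7}$$

These bounds also hold conditionally on any single $x_i$, since its summand is at most $\tau$ in modulus.

Let $\delta=m^{-1/2}/\log m$. If $\angle(x,x')\le\delta$, Lemma 4 gives $1-\rho(x,x')=o(1)$ and

$$\int\big(\tilde\rho(x,\cdot)-\tilde\rho(x',\cdot)\big)^2d\mu=o(1/E).$$

Thus $\log\mathbb Ee^{\kappa\Lambda(Y(x)-Y(x'))}\le o(\Lambda)$ for each fixed $\kappa$. It follows that $\mathbb P(|Y(x)-Y(x')|>\eta)\le e^{-4\Lambda}$.

Take a maximal $\delta$-separated set $\mathcal N'$. W.h.p., the value of $Y$ at each point of $\mathcal N$ is within $\eta$ of its value at the closest point of $\mathcal N'$. Since $|\mathcal N'|\le e^{\Lambda/2+o(\Lambda)}$, the first bound in (7) proves the first claim.

At most $(C\log^2m)^m=e^{o(\Lambda)}$ points of $\mathcal N'$ lie within $\delta$ of the set of points near $x_i$. Conditioning on $x_i$, applying the second bound in (7), and summing over $i$ proves the second claim. ∎

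## Appendix D. Proof of Theorem 1

Let $U_c$ be the space $U$ for class $c$, and let $\theta^*$ represent $f^*$. Volumes are taken in $\theta^*+\prod_cU_c^d$, with the $L^2$ metric. This space has dimension $D=(1+o(1))d^2E$.

Let $(\Theta,\alpha)$ be either $(\Theta(\infty),0)$ or $(\Theta(\varepsilon),1-\varepsilon)$. Since $1-\varepsilon_0<b$, taking $a=1-\varepsilon_0$ and $\lambda$ small shows that $\Phi(\alpha)>0$. We prove that w.h.p.

$$\log\operatorname{vol}\Theta=\frac D2\log\frac{2\pi e}{E\Lambda}+\frac{dE}2\log\big(b^{2d-2}\Phi(\alpha)\big)+o(E).\tag{8}$$

Subtracting the two cases gives the limit in Theorem 1.

### D.1 Inscribed Ellipsoids

Let $\mathcal C$ be the closed convex set of $(a,t,\sigma_1,\sigma_2)$ such that

$$\big(a+\sigma_1u_1+\sqrt\beta(t-a)s\big)^2+\sigma_2^2u_2^2\le b^2\quad\text{whenever }u_1^2+u_2^2+s^2\le1.\tag{9}$$

For $\sigma_1,\sigma_2\ne0$, we claim that (9) holds exactly when some $\lambda\in(0,1]$ satisfies

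$$\sigma_2^2\le\lambda b^2,\qquad\sigma_1^2\le\lambda b^2-\frac{\lambda a^2}{1-\lambda}-\beta(t-a)^2.\tag{10}$$

The value $\lambda=1$ is allowed only when $a=0$, and the fraction is then read as zero.

To see this, put $\sigma_0^2=\sigma_1^2+\beta(t-a)^2$. Condition (9) says that $b^2-(a+\sigma_0z)^2-\sigma_2^2w^2\ge0$ on the unit disk. By the S-lemma, a quadratic is nonnegative on the unit disk exactly when it dominates a nonnegative multiple of $1-z^2-w^2$ on $\mathbb R^2$. With multiplier $\lambda b^2$, this means that $\sigma_2^2\le\lambda b^2$ and

$$(a+\sigma_0z)^2\le b^2(1-\lambda+\lambda z^2)\quad\text{for all }z.$$

By Cauchy–Schwarz and its equality case, the last condition is equivalent to $\lambda\le1$ and $a^2/(1-\lambda)+\sigma_0^2/\lambda\le b^2$. This proves the claim.

Let $\mathcal C'$ be the compact convex subset of $\mathcal C$ on which $1-\varepsilon_0\le t\le b$. When $\Theta=\Theta(\varepsilon)$, also require $a\ge1-\varepsilon$. Replacing $t$ by $1-\varepsilon_0$ and clipping $a$ to $[0,1-\varepsilon_0]$ increases neither $|a|$ nor $|t-a|$. Hence

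$$\max_{\mathcal C'}\sigma_1^2\sigma_2^{2d-2}=b^{2d-2}\Phi(\alpha).$$

Choose a maximizer with $\sigma_1^*,\sigma_2^*>0$. First-order optimality gives

$$\Psi:=\frac{\sigma_1}{\sigma_1^*}+(d-1)\frac{\sigma_2}{\sigma_2^*}\le d\quad\text{on }\mathcal C'.\tag{11}$$

### D.2 Upper Bound on the Volume

Let $G=(G_{c,k})$ consist of $d^2$ independent Gaussian elements of $V$, independent of the sample. For a hypothesis $\theta$, let $a_c,t_c\in\mathbb R^d$ be the means of $f_c$ over its sphere and over its training points. Let $T_c$ be the matrix with entries $\sqrt\Lambda\langle f_{c,j},G_{c,k}\rangle$.

Fix $(u,s)$ in the open unit ball of $\mathbb R^d\times\mathbb R$. The field $\sum_ku_kG_{c,k}$ is $|u|$ times a Gaussian element of $V$. Lemma 5 applies simultaneously to $z\cdot f_c$ for all unit vectors $z$. So, for all hypotheses,

$$\big|a_c+T_cu+s\sqrt\beta(t_c-a_c)\big|\le b+\xi,\qquad\mathbb E\xi\to0.$$

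Apply this to finitely many $(u,s)$ whose convex hull contains the ball of radius $1-\eta$. By convexity the bound holds on that ball, and hence $(b+\xi)/(1-\eta)$ is a bound on the unit ball. Letting $\eta\to0$ slowly, we obtain a random $\chi\ge1$ with $\mathbb E\chi\to1$ such that

$$\big|a_c+T_cu+s\sqrt\beta(t_c-a_c)\big|\le\chi b\quad\text{for all }\theta,\ c\text{ and }|u|^2+s^2\le1.$$

This condition is convex in $(a_c,t_c,T_c)$. It is also invariant under $(a_c,t_c,T_c)\mapsto(Oa_c,Ot_c,OT_cO^\top)$ for orthogonal $O$. Averaging over $c$ and over all $O$ with $Oy_c=y_1$ gives

$$(a,t,\sigma_1,\sigma_2)\in\chi\,\mathcal C,\tag{12}$$

where

$$a=\frac1d\sum_ca_c\cdot y_c,\qquad t=\frac1d\sum_ct_c\cdot y_c,$$

$$\sigma_1=\frac1d\sum_c(T_c)_{cc},\qquad\sigma_2=\frac1{d(d-1)}\sum_c\sum_{j\ne c}(T_c)_{jj}.$$

Every $\theta\in\Theta$ has $1-\varepsilon_0-o(1)\le t\le b$ and $a\ge1-e(\theta,p)$. By (11), (12) and compactness, $\sup_\Theta\Psi\le d+o(1)$ when $\chi=1+o(1)$. In all cases $\sup_\Theta\Psi\le C\chi$. Since $\mathbb E(\chi-1)\to0$, Markov's inequality gives, w.h.p. over the sample,

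$$\mathbb E_G\sup_\Theta\Psi\le d+o(1).$$

Let $S$ be the linear map that multiplies each $f_{c,c}$ by $\sqrt\Lambda/\sigma_1^*$ and every other $f_{c,j}$ by $\sqrt\Lambda/\sigma_2^*$. It preserves $\prod_cU_c^d$, and $\langle S\theta,G\rangle=d\Psi$. Therefore

$$\mathbb E_G\sup_{\theta\in\Theta}\langle S(\theta-\theta^*),G\rangle\le d^2+o(1).$$

Here $G$ may be replaced by its projection $G'$ onto $\prod_cU_c^d$, which has $\mathbb E\|G'\|_2=d+o(1)$.

Urysohn's inequality states that a compact convex set has volume at most that of the ball with the same mean width. Thus $S(\Theta-\theta^*)$ has volume at most that of a $D$-dimensional ball of radius $d+o(1)$. That volume is $(2\pi e/E)^{D/2}e^{o(E)}$. Dividing by

$$\det S=\Lambda^{D/2}\big(\sigma_1^*(\sigma_2^*)^{d-1}\big)^{-D/d}$$

gives the upper bound in (8).

### D.3 Lower Bound on the Volume

Choose $\lambda\in(0,1)$ and $a\in(\alpha,1-\varepsilon_0]$ with $\lambda^{d-1}Q(\lambda,a)$ close to $\Phi(\alpha)$. If $\varepsilon_0=0$, set $t=1$. Otherwise take $t<1$ slightly above $1-\varepsilon_0$. In both cases $t<b$. Take $b'\in(t,b)$ close to $b$, and set

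$$\sigma_2^2=\lambda b'^2,\qquad\sigma_1^2=\lambda b'^2-\frac{\lambda a^2}{1-\lambda}-\beta(t-a)^2>0.$$

By (10), condition (9) holds with $b'$ in place of $b$.

Let $T_c$ now be diagonal, with $\sigma_1$ in position $c$ and $\sigma_2$ elsewhere. With $g_c^*$ from Lemma 6 and independent Gaussian elements $G_c$ of $U_c^d$, define

$$f_c=\big(a+(t-a)g_c^*\big)y_c+\Lambda^{-1/2}T_cG_c.$$

We check that this tuple lies in $\Theta$ w.h.p.

*Output bound.* Suppose $x\in\mathcal N$ is far from all training points. Then Lemmas 6 and 7 and condition (9) give $|f_c(x)|\le b'+o(1)$. If instead $x$ is near $x_i$, the lemmas give

$$f_c(x)=\big(a+(t-a)\rho(x,x_i)\big)y_c+o(1).$$

This has norm at most $t+o(1)$, because $0\le a\le t$. By (4), $\sup|f_c|\le b$.

*Test error.* Both $\|g_c^*\|_2$ and $\Lambda^{-1/2}\|G_c\|_2$ tend to zero in probability. So $e(\theta,p)\le1-a+o(1)$, which is below $\varepsilon$ when $\alpha=1-\varepsilon$.

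*Training error.* If $\varepsilon_0=0$, interpolation is exact. Otherwise $\mathbb E|G_c(x_i)|^2=d$, so $e(\theta,q)\le1-t+o(1)<\varepsilon_0$ w.h.p.

Consequently, w.h.p. over the sample, the set of $G=(G_c)$ that produce a member of $\Theta$ and satisfy $E\|G\|_2^2\ge D-D^{2/3}$ has Gaussian measure at least $1/2$. On this set the Gaussian density is at most $(E/2\pi e)^{D/2}e^{o(E)}$. Its volume is therefore at least $(2\pi e/E)^{D/2}e^{-o(E)}$.

The affine map $G\mapsto\theta$ has determinant $\Lambda^{-D/2}(\sigma_1\sigma_2^{d-1})^{D/d}$. Our choices make $\sigma_1^2\sigma_2^{2d-2}$ arbitrarily close to $b^{2d-2}\Phi(\alpha)$. This completes the proof of (8).

### D.4 Positivity

Direct expansion gives

$$Q(\lambda,a)=(b-a)^2-\beta(1-\varepsilon_0-a)^2-\frac{(\lambda b-b+a)^2}{1-\lambda}.\tag{13}$$

For $\beta\le1$, the first two terms together are positive and strictly decreasing in $a\in[0,1-\varepsilon_0]$. Taking $a=0$ and $\lambda\to1$ shows that

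$$\Phi(0)=b^2-\beta(1-\varepsilon_0)^2>\Phi(1-\varepsilon).\tag{14}$$

Hence $J(\beta)>0$. ∎

## Appendix E. Proofs of Theorems 2 and 3

**Proof of Theorem 2(a).** Let $\lambda_\beta$ be the supremum of those $\lambda$ for which $Q(\lambda,a)>0$ at some $a\in[1-\varepsilon,1-\varepsilon_0]$. Then $0<\lambda_\beta<1$, and $\Phi(1-\varepsilon)^{1/d}\to\lambda_\beta$ as $d\to\infty$. By (14), $\Phi(0)$ does not depend on $d$. So

$$J(\beta)/d\to-\tfrac12\log\lambda_\beta.$$

By compactness, some admissible $a$ has $Q(\lambda_{\beta_2},a)\ge0$ at $\beta=\beta_2$. If $a<1-\varepsilon_0$, lowering $\beta$ to $\beta_1$ makes this value positive. If $a=1-\varepsilon_0$, the value does not depend on $\beta$ and $\partial_aQ<0$, so lowering $a$ slightly makes it positive at $\beta_1$. In both cases continuity gives $\lambda_{\beta_1}>\lambda_{\beta_2}$. ∎

**Proof of Theorem 2(b).** As $(b,\varepsilon_0)\to(1,0)$, the function $Q$ converges uniformly, and the range of $a$ exhausts $[\alpha,1)$. Substituting $r=1-a$ in (13) and using (14) gives

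$$J_0(\beta)=-\frac12\log\sup_{0<r\le\varepsilon,\ 0<\lambda<1}\lambda^{d-1}\Big[r^2-\frac{(\lambda-r)^2}{(1-\beta)(1-\lambda)}\Big].$$

The choice $\lambda=r=\varepsilon$ shows that the supremum is at least $\varepsilon^{d+1}$. The bracket is at most $\varepsilon^2$, and it is positive only if $\lambda\le(1+\sqrt{1-\beta})\varepsilon$. These facts give the two bounds.

The supremum is attained, since values near it keep $r$, $\lambda$ and $1-\lambda$ away from zero. No maximizer has $\lambda=r$, because the derivative in $\lambda$ there is $(d-1)r^d>0$. Lowering $\beta$ therefore strictly increases the supremum, so $J_0$ is strictly increasing. ∎

**Proof of Theorem 3.** The derivation of (12) did not use the condition that $b>1$ or $\varepsilon_0>0$. Taking $s=1$ shows that, w.h.p., every fitting hypothesis satisfies

$$a+\sqrt\beta(t-a)\le b+o(1),\qquad t\ge1-\varepsilon_0-o(1).$$

Hence $(\sqrt\beta-1)(1-a)\le b-1+\sqrt\beta\,\varepsilon_0+o(1)$. By Jensen's inequality and the output bound,

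$$e(\theta,p)^2\le\frac1d\sum_c\int|f_c-y_c|^2\,d\mu\le b^2-1+2(1-a).$$

By assumption, this is below $\varepsilon^2$ for large $m$, uniformly over all fitting hypotheses. ∎
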